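# A PERMANENT LABELLING ALGORITHM WITH POLYLOGARITHMIC WORK PER LABEL FOR THE SHORTEST PATH PROBLEM WITH TIME WINDOWS IN THE EUCLIDEAN PLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labelling algorithms for the shortest path problem with time windows (SPPTW) extend each efficient label along each arc leaving its node. With $n$ nodes and $E$ efficient labels, this can mean about $nE$ extensions. We remove the factor $n$ for the Euclidean pricing problem of vehicle routing. In this problem the nodes are points of the plane and all arcs are present. A duration is a positive service time plus the distance, exact or rounded. A cost is a nonnegative multiple of that distance less a node price.

All efficient labels are found in $(n+E)\log^{O(1)}(n+E)$ expected operations on real numbers. The bound also holds with a vehicle capacity and, up to a factor $2^{O(k)}$, for ng-routes with neighbourhoods of size $k$. Conversely, suppose that the travel cost is a twice continuously differentiable function of the exact distance, other than a nondecreasing affine one. The problem is then as hard as Hopcroft's incidence problem with integer coordinates, even when $E\le n$.

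## RÉSUMÉ

Nous étudions le plus court chemin avec fenêtres de temps dans un réseau complet du plan euclidien, avec temps de service positifs, lorsque le coût d'un arc est un multiple positif ou nul de sa longueur moins un prix attaché au nœud. Les $E$ étiquettes efficaces s'obtiennent en un nombre espéré d'opérations presque linéaire en $n+E$, sans énumérer les arcs.

---

The permanent labelling algorithm of Desrochers and Soumis [9] treats only efficient labels, but most of the labels it creates are thrown away. In one of their series with 1000 nodes, it produces 612,340 temporary labels in order to keep 10,720. The same waste accounts for the factor $n$ in their bound $O(nD)$ for dense networks, where $D$ is the total number of instants in the time windows.

Their test problems have a structure which the algorithm does not use. The tasks lie in a square, a duration is a distance plus a task time, and a cost is that duration less a constant standing for a dual price. Travelling thus adds the same amount to both components of a label. This article asks whether, under such a structure, the efficient labels can be found without creating the others. When all arcs are present they can, with polylogarithmic work per label.

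## 1. THE PROBLEM

Let $N$ be a set of $n$ nodes including a source $p$ and a sink $q$. Node $i$ has a position $x_i\in\mathbb R^2$, a window $[a_i,b_i]$ with $a_i\ge 0$, a service time $s_i>0$ and a price $\pi_i$ of either sign. We take $a_p=b_p=0$. Every pair $(i,j)$ with $i\ne j$, $i\ne q$ and $j\ne p$ is an arc, with duration and cost

$$d_{ij}=s_i+\delta_{ij},\qquad c_{ij}=\lambda\,\delta_{ij}-\pi_i. \tag{1}$$

Here $\lambda\ge 0$, and $\delta_{ij}=\delta(x_i,x_j)$ is the Euclidean distance, either exact or rounded to an integer (down, up or to the nearest). Rounding to a fixed number of decimals is a change of unit. The SPPTW asks for a cheapest path from $p$ to $q$ on which every service starts within its window. Waiting is free and nodes may be repeated.

Form (1) is that of the reduced costs in column generation on Solomon's instances [8,19]. The costs of [9] correspond to $\lambda=1$ and $\pi_i=33333-s_i$, although only a random sample of the arcs is kept there. The problem remains NP-hard: with all positions equal and two nodes per item, it contains the unbounded knapsack problem.

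We also allow two constraints which are now usual in pricing:

1. *Capacity.* Each node has an integer demand $w_i\ge0$, and the load of a path may not exceed an integer $W\ge 0$.
2. *The ng-route rule* [3]. Each node has a set $K_i\ni i$ of at most $k$ nodes. A path may return to $j$ only after passing through a node $i$ with $j\notin K_i$.

The *basic* SPPTW is the case $w_i=W=0$, $K_i=\{i\}$.

We denote by $E$ the total number of efficient labels, as defined in Section 3.1. In the basic SPPTW with integer windows and durations, $E\le D=\sum_i(b_i-a_i+1)$. Operations are counted on the real RAM of computational geometry, where algebraic operations of bounded degree have unit cost. The integer part is used only for rounded distances and for buckets.

## 2. LITERATURE REVIEW

### 2.1 Labelling algorithms

Desrochers and Soumis [9] treat labels in lexicographic order and group them into buckets whose members cannot improve one another. Capacity was added in [8] and the ng-route rule in [3]. Bucket graphs [17] and pull labelling [16] have made the method much faster in practice. For two criteria, Sedeño-Noda and Colebrook [18] keep one candidate label per node and obtain the bound $O(E\log n+mE_{\max})$, where $m$ is the number of arcs and $E_{\max}$ is the largest number of efficient labels at a node. Their method is extended to more criteria in [14].

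All these algorithms work on pairs made of a label and an arc. On a complete network their worst-case bounds are at least of order $nE$. The recent subcubic min-plus product [1] suggests that small powers can be saved in dynamic programs of this kind. However, any method for general networks must read about $n^2$ arc costs, even when $E$ is of order $n$. We know of no earlier bound nearly linear in $n+E$, or in $D$, for problem (1).

### 2.2 Shortest paths in geometric networks

With one label per node, it is well known that the arcs need not be listed. Chan and Efrat [6] run Dijkstra's algorithm by maintaining a closest pair between treated and untreated nodes, using a theorem of Eppstein [10]. Beier, Sanders and Sivadasan [4] use proximity structures for paths with a bounded number of arcs, a resource which does not depend on distance. For disk graphs, Wang and Xue [20] and An, Oh and Xue [2] minimize one weighted distance subject to a bound on another. Lemma 4 below is the argument of [2, Lemma 10] in dynamic form.

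In the SPPTW a node is not finished when it receives a label, and whether it can accept another depends on all those it already has. We therefore maintain a closest pair between labels and the undominated parts of each node's label space. These parts are described by search zones, as in multicriteria optimization [13]. The order of treatment is chosen so that every label created is efficient.

## 3. THE ZONE LABELLING ALGORITHM

### 3.1 Paths and labels

A path from $p$ to $i$ has a label $\ell=(i,T,C,L,M)$, giving its last node, its time, its cost, its load and its memory. The memory $M$, with $i\in M\subseteq K_i$, is the set of nodes which may not be visited next. The source label is $(p,0,0,0,\{p\})$. For an arc $(i,j)$ with $j\notin M$, the extension of $\ell$ is

$$\ell\oplus j=\bigl(j,\ \max\{a_j,T+d_{ij}\},\ C+c_{ij},\ L+w_j,\ (M\cap K_j)\cup\{j\}\bigr).$$

It is feasible if its time is at most $b_j$ and its load is at most $W$.

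Put $b=\max_i b_i$ and $\Delta=\min_i s_i$. A feasible path has at most $b/\Delta$ arcs and length at most $b$. There are thus finitely many feasible paths, and each costs less than

$$\Gamma=1+\lambda b+(b/\Delta)\max_i|\pi_i|.$$

**Definition 1.** For two labels of the same node, $\ell\preceq\ell'$ means that $T\le T'$, $C\le C'$, $L\le L'$ and $M\subseteq M'$. A label is *efficient* if it is minimal among the labels of feasible paths. Equal labels are counted once.

The cheapest efficient label at $q$ gives the optimum, and the path is recovered from predecessor pointers.

**Lemma 1.** Every efficient label at a node $j\ne p$ equals $\ell\oplus j$ for some efficient label $\ell$ of strictly smaller time.

*Proof.* Write the given label as $\ell_0\oplus j$ and take an efficient $\ell\preceq\ell_0$. Then $\ell\oplus j$ is defined and feasible, and $\ell\oplus j\preceq\ell_0\oplus j$. By minimality the two are equal. The time of $\ell$ is smaller because durations are positive. □

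### 3.2 The concept of a zone

The algorithm keeps a clock $t$ and a growing set of permanent labels. A node $j\ne p$ is *open* when $a_j\le t\le b_j$.

Fix an open node $j$ and a set $S$ with $j\in S\subseteq K_j$. Consider the pairs (cost, load) of the permanent labels of $j$ whose memory is contained in $S$. List the minimal pairs as $(C_1,L_1),\dots,(C_\nu,L_\nu)$, with increasing costs and decreasing loads. Put $L_0=W+1$ and $C_{\nu+1}=\Gamma$.

**Definition 2.** The *zones* of $(j,S)$ are the tuples $(j,S,C_{h+1},L_h)$ for $h=0,\dots,\nu$. The zone $(j,S,\gamma,\rho)$ contains the pairs $(C,L)$ with $C<\gamma$ and $L<\rho$. Its *rank* is $|S|$.

The zones of $(j,S)$ together contain exactly those pairs with $C<\Gamma$ and $L\le W$ which are not componentwise greater than or equal to a listed pair. Indeed, let $h$ be the last index with $C_h\le C$, or $0$ if there is none. Then $C<C_{h+1}$, and the pair escapes the list exactly when $L<L_h$. Conversely, a pair in the zone of index $h$ is lighter than the first $h$ listed pairs and cheaper than the others.

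Zones correspond to consecutive entries of the list. A new entry displaces a contiguous block of entries, possibly empty, so it creates only two zones.

**Definition 3.** A permanent label $\ell=(i,T,C,L,M)$ with $i\ne q$ *matches* the zone $z=(j,S,\gamma,\rho)$ if

$$M\cap F_z=\emptyset,\quad\text{where } F_z=(K_j\setminus S)\cup\{j\}, \tag{2}$$

$$L<\rho-w_j, \tag{3}$$

$$C-\pi_i+\lambda\delta_{ij}<\gamma. \tag{4}$$

We put $\tau(\ell,z)=T+s_i+\delta_{ij}$ if $\ell$ matches $z$, and $\tau(\ell,z)=\infty$ otherwise.

Call an extension $\ell\oplus j$ *new* if its cost is below $\Gamma$, its load is at most $W$, and no permanent label of $j$ is at least as good in cost, load and memory simultaneously. Time plays no part in this notion.

**Lemma 2.** Let $j$ be open and let $\ell$ be a permanent label of a node other than $q$. If $\ell$ matches a zone of $(j,S)$, then $\ell\oplus j$ is defined and new, and its memory is contained in $S$. Conversely, if $\ell\oplus j$ is defined and new, with memory $M'$, then $\ell$ matches a zone of $(j,M')$.

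*Proof.* Condition (2) says that $j\notin M$ and that the memory $M'$ of the extension is contained in $S$. In particular $j\ne i$. Conditions (3) and (4) say that the zone contains the cost and load of the extension. When all three hold, no permanent label of $j$ with memory in $S$ is as good in cost and load, and this covers those with memory in $M'$. The converse is the description of the zones given above, with $S=M'$. □

### 3.3 The order of treatment

Labels are created by increasing time. At a given time, zones of small rank are served first, and a zone receives the lexicographically least (cost, load) which can reach it.

**Step 1. Initialization.** Set $t=0$ and make the source label permanent. There are no zones.

**Step 2. Open and close nodes.** For each $j\ne p$ with $a_j=t$, create the zones $(j,S,\Gamma,W+1)$ for all $S$ with $j\in S\subseteq K_j$. Delete the zones of the nodes with $b_j<t$.

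**Step 3. Find the next zone.** For $h=1,\dots,k$, let $\tau_h$ be the minimum of $\tau(\ell,z)$ over the permanent labels $\ell$ not at $q$ and the zones $z$ of rank $h$. An empty minimum is $\infty$. If every $\tau_h$ exceeds $t$, go to step 5. Otherwise take the least $h$ with $\tau_h\le t$, and a zone $z=(j,S,\gamma,\rho)$ attaining $\tau_h$.

**Step 4. Create a label.** Among the permanent labels $\ell=(i,T,C,L,M)$ with $\tau(\ell,z)\le t$, choose one for which $(C+c_{ij},\,L)$ is lexicographically least. Make $\ell\oplus j$ permanent, update the zones of $j$, and go to step 3.

**Step 5. Advance the clock.** Let $t'$ be the least of the numbers $\tau_h$ and of the numbers $a_j$ greater than $t$. If $t'=\infty$, stop. Otherwise set $t=t'$ and go to step 2.

**Theorem 1.** The algorithm creates each efficient label exactly once and creates no other label. Step 5 is executed at most $2n+E+1$ times.

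*Proof.* We show that two properties hold throughout:

(I) every permanent label is efficient and has time at most $t$;

(II) every efficient label of time less than $t$ is permanent.

Both hold after step 1.

*Step 4 preserves (I).* By Lemma 2, $m=\ell\oplus j$ is new, so it is not already permanent. Since $j$ is open, the time of $m$ is at most $t\le b_j$, and $m$ is feasible. Take an efficient $m'\preceq m$. It is not permanent, because $m$ is new. By (II) its time is at least $t$, so $m$ and $m'$ both have time $t$.

By Lemma 1 and (II), $m'=\ell'\oplus j$ for a permanent label $\ell'$. This extension is new because $m$ is. By Lemma 2, $\ell'$ matches a zone whose set is the memory $M(m')$, and the value of $\tau$ for this pair is at most $t$. We have $M(m')\subseteq M(m)\subseteq S$. Since step 3 chose the least possible rank, these three sets are equal.

The cost and load of $m'$ are at most those of $m$. Hence $\ell'$ matches $z$ itself and $\tau(\ell',z)\le t$. The lexicographic choice in step 4 now shows that $m$ and $m'$ have the same cost and load. Thus $m=m'$ is efficient.

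*Step 5 preserves (II).* Suppose that some efficient label of time less than $t'$ is not permanent. Let $m$ be one of least time $T$, and let $j$ be its node. By (II), $T\ge t$, so $b_j\ge t$. Also $a_j\le T<t'$, so $a_j\le t$ by the choice of $t'$. Thus $j$ is open.

By Lemma 1 and the choice of $m$, we have $m=\ell\oplus j$ with $\ell$ permanent. A permanent label of $j$ as good as $m$ in cost, load and memory would have time at most $t\le T$, contradicting the efficiency of $m$. So $m$ is new. Lemma 2 then gives $\tau_h\le T<t'$ for some $h$, a contradiction. The argument includes the case $t'=\infty$, so no efficient label is missing when the algorithm stops.

*Number of advances.* If the clock moves to some $a_j$, a node is opened. Otherwise it moves to a value $\tau(\ell,z)$. Then either step 2 closes the node of $z$, or step 4 is executed. There are at most $2n+E$ such events, and one last execution of step 5 stops the algorithm. □

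## 4. THE COMPLEXITY OF THE ALGORITHM

### 4.1 Known data structures

We use four published results. In the first three, $r$ bounds the number of operations, starting from an empty structure.

**(A) Weighted nearest sites.** Each site $e$ has a position $x_e\in\mathbb R^2$ and a weight $u_e$. A query point $y$ asks for a site minimizing $u_e+\|x_e-y\|$. Insertions, deletions and queries take $\log^{O(1)}r$ amortized expected time [12]. Without deletions they take $O(\log^2r)$ amortized deterministic time, by point location in weighted Voronoi diagrams [11] and the logarithmic method [5].

Degeneracies are removed by a fixed symbolic perturbation of positions and weights. The answer to a query is then a true minimizer and does not depend on the random choices. Our sequence of operations is therefore independent of these choices. All comparisons outside these structures use unperturbed values.

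**(B) Range restriction** [21]. Elements ordered by a key can be kept at the leaves of a binary tree of height $O(\log r)$, each vertex of which carries an auxiliary structure on the elements below it. This takes $O(r\log r)$ updates of auxiliary structures in all. If elements are only inserted, only insertions are needed.

An interval of the order is a union of $O(\log r)$ subtrees. If the auxiliary structures report the minimum of some function, then $O(\log r)$ queries give its minimum over an interval. Descending in the first subtree which attains this minimum gives the first minimizer within the same bound.

**(C) Closest pairs** [10]. Let $\tau$ be any function of pairs taken from two sets. Suppose that for each side there is a structure which maintains a subset under insertions and deletions and, given an element of the other side, finds a partner minimizing $\tau$. Then a pair minimizing $\tau$ can be maintained through $r$ updates with $O(r\log^2r)$ operations on such structures.

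**(D) Separating families** [15]. In time $2^{O(k)}n\log n$ one can construct a family $\mathcal H$ of $2^{O(k)}\log n$ subsets of $N$ with the following property. For any disjoint sets $M$ and $F$ of at most $k$ nodes each, some $H\in\mathcal H$ contains $M$ and misses $F$. An $(n,2k)$-universal family has this property.

### 4.2 Searching under a constraint

For a fixed $\alpha\ge0$, a *site operation* is an insertion, a deletion or a query in a structure which minimizes $u_e+\alpha\delta(x_e,y)$.

**Lemma 3.** A site operation costs no more than $O(1)$ operations of type (A) if distances are exact, and $O(\log r)$ such operations, amortized, if they are rounded.

*Proof.* If $\alpha=0$, a heap suffices. Otherwise divide by $\alpha$, which settles the exact case. In the rounded case $\delta(x,y)=R(\|x-y\|)$, where $R$ is nondecreasing and integer-valued, and $R(\xi+1)=R(\xi)+1$. Hence

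$$u_e+\delta(x_e,y)=R\bigl(\lfloor u_e\rfloor+\|x_e-y\|\bigr)+\bigl(u_e-\lfloor u_e\rfloor\bigr).$$

The first term is an integer, minimized by a structure (A) with weights $\lfloor u_e\rfloor$. The second lies in $[0,1)$. Apply (B) with the second term as key, and return the first minimizer of the first term. □

The next lemma is where form (1) is used. For $\lambda=1$ it rests on the fact that travelling does not change cost minus time.

**Lemma 4.** Fix $\alpha,\beta\ge0$, not both zero. Give each site two weights $u_e$ and $v_e$, and for a query point $y$ put

$$f(e)=u_e+\alpha\delta(x_e,y),\qquad g(e)=v_e+\beta\delta(x_e,y).$$

Given $y$ and $\theta$, one can find a site minimizing $f$ subject to $g<\theta$, or report that there is none. The same holds for the constraint $g\le\theta$. Each query or update takes $O(\log r)$ site operations, amortized.

*Proof.* The key

$$\sigma(e)=\alpha v_e-\beta u_e=\alpha g(e)-\beta f(e)$$

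does not depend on $y$. Apply (B) with this key, placing at each vertex one structure for $f$ and one for $g$. Call a site eligible if it satisfies the constraint.

A subtree contains an eligible site exactly when its minimizer of $g$ is eligible. One descent therefore finds the last eligible site $e^*$, if there is one. Next find a site $e'$ minimizing $f$, without constraint, among the sites up to and including $e^*$. These include all eligible sites.

If $f(e')=f(e^*)$, return $e^*$. Otherwise $f(e')<f(e^*)$. In this case $\alpha>0$, since $\alpha=0$ would give $\sigma=-\beta f$ and hence $\sigma(e')>\sigma(e^*)$. Moreover

$$\alpha g(e')=\sigma(e')+\beta f(e')\le\sigma(e^*)+\beta f(e^*)=\alpha g(e^*).$$

So $e'$ is eligible, and we return it. □

### 4.3 Implementation with closest pairs

**Theorem 2.** For the problem of Section 1, with capacity and with ng-neighbourhoods of size at most $k$, all efficient labels can be computed with

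$$2^{O(k)}(n+E)\log^5(n+E)$$

site operations and elementary operations. The expected time is therefore $2^{O(k)}(n+E)\log^{O(1)}(n+E)$.

*Proof.* We need three kinds of query.

| Query | Given | Search among | Minimize | Subject to (2), (3) and |
|---|---|---|---|---|
| (a) | a zone | labels | $(T+s_i)+\delta_{ij}$ | $(C-\pi_i)+\lambda\delta_{ij}<\gamma$ |
| (b) | a label | zones | $\delta_{ij}$ | $-\gamma+\lambda\delta_{ij}<\pi_i-C$ |
| (c) | a zone and $t$ | labels | $(C-\pi_i)+\lambda\delta_{ij}$, then $L$ | $(T+s_i)+\delta_{ij}\le t$ |

Queries (a) and (b) find a partner minimizing $\tau$. If nothing satisfies the constraints, any partner will do, with value $\infty$. Query (c) carries out step 4. It omits condition (4), but step 3 guarantees that one of the labels considered satisfies (4), so the cheapest does too.

*Storing labels.* For each $H\in\mathcal H$, keep a tree (B) of the labels with $M\subseteq H$, ordered by load. At each vertex place two structures of Lemma 4, one with $(\alpha,\beta)=(1,\lambda)$ for query (a) and one with $(\alpha,\beta)=(\lambda,1)$ for query (c). The position of a label is that of its node, and its weights are the terms in parentheses in the table.

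A zone $z$ consults the trees for which $H\cap F_z=\emptyset$. Both $M$ and $F_z$ have at most $k$ elements. By (D), the labels occurring in these trees are exactly those satisfying (2). Condition (3) selects an interval in each tree, and Lemma 4 handles the remaining constraint. For query (c), the first minimizer in the interval is one of least load. We keep the best of the answers from the different trees.

*Storing zones.* For each $H$, keep a tree of the zones with $F_z\cap H=\emptyset$, ordered by $\rho-w_j$. At each vertex place a structure of Lemma 4 with weights $(0,-\gamma)$ and $(\alpha,\beta)=(1,\lambda)$. A label consults the trees for which $M\subseteq H$, and query (b) is answered in the same way.

Each query or update thus takes $O(|\mathcal H|\log^2r)$ site operations, amortized.

*Counting.* For each rank $h$, use (C) to maintain $\tau_h$ and a pair attaining it. Keep one more copy of the label structure for query (c). Labels of $q$ are not inserted.

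Opening a node creates at most $2^{k-1}$ zones. A permanent label changes at most $2^{k-1}$ lists and creates at most two zones in each. At most $2^{k-1}(n+2E)$ zones are therefore created, and each is deleted at most once. The lists are kept in search trees, and the window ends are sorted in advance. By Theorem 1, steps 2 to 5 are executed $O(n+E)$ times.

The number of updates and queries made by the algorithm is thus $r=2^{O(k)}(n+E)$. Each costs $O(\log^2r)\cdot O(|\mathcal H|\log^2r)$ site operations, amortized, which gives the first bound. The second follows from Lemma 3 and (A). □

Reading the data and listing the efficient labels already takes $\Omega(n+E)$ operations. For fixed $k$, the bound is optimal for this task up to logarithmic factors. The plane enters only through (A) and Lemma 3, so the count of site operations holds for any symmetric $\delta\ge0$.

### 4.4 Implementation with buckets

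For the basic SPPTW, the buckets of [9] can replace the closest pairs. Deletions and randomization are then unnecessary.

**Theorem 3.** Let $Z=\sum_j\bigl(2+(b_j-a_j)/\Delta\bigr)$. The efficient labels of the basic SPPTW with data (1) can be computed deterministically in $O\bigl((E+Z)\log^4(E+Z)\bigr)$ operations for exact distances, and with one more logarithmic factor for rounded distances. With rounded distances, integer windows and integer service times, the time is $O(D\log^5D)$.

*Proof.* Let $\gamma_j$ be the cost of the last label found at $j$, initially $\Gamma$. Start with the source label and take the buckets $[h\Delta,(h+1)\Delta)$ in increasing order, skipping those which meet no window. For each $j\ne p$ whose window meets the bucket, repeat the following.

Query (a), with the zone $(j,\{j\},\gamma_j,1)$, gives a time $\tau$. Put $t=\max\{a_j,\tau\}$. If $t>b_j$ or $t\ge(h+1)\Delta$, go on to the next node. Otherwise query (c) gives a label $\ell$. Make $\ell\oplus j$ permanent and update $\gamma_j$.

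The efficient labels of $j$, listed by increasing time, have decreasing costs. Assume inductively that all efficient labels of earlier buckets have been found, and that the labels found at $j$ form an initial part of this list. Let $m$ be the next label of the list, if there is one.

Any feasible label of $j$ cheaper than $\gamma_j$ is equal to or dominated by an efficient label not yet found. Hence, if the procedure reaches query (c), then $m$ exists and its time is at most $t<(h+1)\Delta$. Conversely, suppose that the time of $m$ is less than $(h+1)\Delta$. Its predecessor in Lemma 1 has time less than $h\Delta$ and is permanent. Then $t$ is at most the time of $m$, so query (c) is reached and the two times are equal. Since $m$ is efficient, query (c) produces $m$. This completes the induction.

There are at most $Z$ pairs formed by a node and a bucket meeting its window. We therefore make $O(E+Z)$ queries and at most $E$ insertions. No tree of loads is needed and $|\mathcal H|=O(\log n)$, so each takes $O(\log^2(E+Z))$ site operations, with no deletions. The first two bounds follow from (A) and Lemma 3. With integer times, $\Delta\ge1$, $Z\le2D$ and $E\le D$. □

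**Table 1: Bounds on a complete network**

| Algorithm | Problem | Time |
|---|---|---|
| Table of labels [9] | basic, any costs, integer times | $O(nD)$ |
| Biobjective Dijkstra [18] | two nonnegative criteria | $O(E\log n+n^2E_{\max})$ |
| Buckets (Theorem 3) | basic, data (1), integer times | $O(D\log^5D)$ |
| Zones (Theorem 2) | data (1), capacity | $(n+E)\log^{O(1)}(n+E)$ expected |
| Zones (Theorem 2) | data (1), capacity, ng-routes | $2^{O(k)}(n+E)\log^{O(1)}(n+E)$ expected |

## 5. OTHER FUNCTIONS OF THE DISTANCE

One might expect the same bounds for any regular cost, such as the square of the distance. Consider the basic SPPTW with exact distances and

$$d_{ij}=s_i+\delta_{ij},\qquad c_{ij}=\varphi(\delta_{ij})-\pi_i. \tag{5}$$

The function $\varphi$ is fixed, continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. Evaluations of $\varphi$ and $\varphi'$ have unit cost. If $\varphi$ is affine and nondecreasing, its constant term can be moved into the prices and Theorem 2 applies.

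Hopcroft's problem asks whether one of $n$ given points lies on one of $n$ given lines. It can be solved in time $O(n^{4/3})$ [7], and no nearly linear algorithm is known.

**Theorem 4.** Suppose that $\varphi$ is not a nondecreasing affine function. Consider Hopcroft's problem for $n$ points $(\xi_i,\eta_i)$ and $n$ lines $\eta=u_j\xi+v_j$, all data being integers of absolute value at most $B$, with $B\ge2$. It reduces in $O(n\log B)$ operations to an instance of (5) with $2n+2$ nodes and at most one efficient label per node.

*Proof.* Put $e_{ij}=u_j\xi_i+v_j-\eta_i$. We arrange that the time windows enforce $e_{ij}\le0$ and that a low cost enforces $e_{ij}\ge0$. All constants depend only on $\varphi$.

*Choice of radii.* There are constants $0<R^-\le R^+$, $\mu>0$, $\chi$ and $0<\kappa_0\le1/4$ such that, for every $|y|\le\kappa_0$, the equation

$$\varphi'(R)\,\bigl(\tfrac12+y\bigr)=\chi-\mu y \tag{6}$$

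has a solution $R\in[R^-,R^+]$. If $\varphi$ is affine with slope $\lambda<0$, take $R^-=R^+=1$, $\mu=-\lambda$ and $\chi=\lambda/2$. If $\varphi$ is not affine, take $R^-<R^+$ with $\varphi'(R^-)\ne\varphi'(R^+)$, and put $\mu=1$ and $\chi=\bigl(\varphi'(R^-)+\varphi'(R^+)\bigr)/4$. For small $y$, the ratio $(\chi-y)/(\frac12+y)$ lies between the two derivatives, and the intermediate value theorem applies.

Put $\kappa=\kappa_0/B$, $\varepsilon=\varepsilon_0/B^3$ and $\omega=\varepsilon\kappa$, where $\varepsilon_0>0$ is a small constant. For line $j$, put $\sigma_j=\frac12+\kappa u_j$. Since $\varphi'$ is Lipschitz on $[R^-,R^+]$, $O(\log B)$ bisection steps give a radius $R_j$ which satisfies (6) for $y=\kappa u_j$ with error at most $\varepsilon$.

*Positions.* Place $p$ and $q$ at the origin. Place a node for point $i$ at $(\varepsilon\xi_i,0)$ and a node for line $j$ at $-R_j\bigl(\sigma_j,\sqrt{1-\sigma_j^2}\bigr)$. Then $\delta_{ij}^2=R_j^2+2\varepsilon R_j\sigma_j\xi_i+\varepsilon^2\xi_i^2$. Taylor's formula and (6) give

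$$\delta_{ij}=R_j+\tfrac12\varepsilon\xi_i+\omega u_j\xi_i+O(\varepsilon^2B^2),$$

$$\varphi(\delta_{ij})=\varphi(R_j)+\varepsilon\chi\xi_i-\mu\omega u_j\xi_i+O(\varepsilon^2B^2).$$

As $\varepsilon^2B^2=\omega\varepsilon_0/\kappa_0$, we can fix $\varepsilon_0$ so that both errors are below $\min\{1,\mu\}\,\omega/4$ in absolute value.

*Times.* Every node has service time $s=2R^++4$. Every window is a single instant, so a node has at most one efficient label. The instants are

$$a_i=2s-\tfrac12\varepsilon\xi_i-\omega\eta_i,\qquad a_j=3s+R_j-\omega v_j+\tfrac12\omega,\qquad a_q=6s.$$

For small $\varepsilon_0$, the first two are within 1 of $2s$ and of $3s+R_j$ respectively. Thus a point node can be followed only by a line node or by $q$, and a line node only by $q$. All arcs $(p,i)$ and $(j,q)$ are feasible. Finally, $a_i+s+\delta_{ij}-a_j$ differs from $\omega(e_{ij}-\frac12)$ by less than $\omega/4$. Since $e_{ij}$ is an integer, the path $(p,i,j,q)$ is feasible exactly when $e_{ij}\le0$.

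*Prices.* For a large constant $\Lambda$, put $\pi_p=\pi_q=0$ and

$$\pi_i=\Lambda+\varphi(\varepsilon|\xi_i|)+\varepsilon\chi\xi_i-\mu\omega\eta_i,\qquad \pi_j=\Lambda+2\varphi(R_j)+\mu\omega v_j.$$

The cost of $(p,i,j,q)$ then differs from $-2\Lambda-\mu\omega e_{ij}$ by less than $\mu\omega/4$. Any other feasible path has at most one intermediate node and costs at least $-\Lambda-O(1)$. The optimum is therefore less than $-2\Lambda+\mu\omega/2$ if and only if some $e_{ij}$ is zero. □

Theorem 4 is a reduction, not an unconditional lower bound. It shows that extending Theorem 2 to any such $\varphi$ would solve Hopcroft's problem, for polynomially bounded integers, in nearly linear expected time.

## 6. CONCLUSION

On a complete Euclidean network in the plane, with costs proportional to distance apart from node prices, the efficient labels of the SPPTW can be generated directly, with polylogarithmic expected work for each label and each node. This remains true with a capacity and with ng-neighbourhoods of fixed size. Among twice continuously differentiable functions of the distance, only the nondecreasing affine ones permit such a bound, unless Hopcroft's problem on polynomially bounded integers can be solved in nearly linear expected time.

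The algorithms have not been implemented. The logarithmic factors and the factor $2^{O(k)}$ are large, and we make no claim about running times at the sizes solved today. Deleted arcs and dual values attached to individual arcs, which arise from branching and from some cuts, fall outside form (1).
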